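# How Greedy Must the Opponent Be? A Sharp Threshold for On-Policy Learning in Markov Games with Linear Values

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy learning was proposed for competitive domains in the hope that it would scale through function approximation. Its original convergence guarantee assumes a lookup table and an opponent who is greedy in the limit. We determine what the second assumption is worth once the table is gone. We assume only that the minimax value function is linear in $d$ known features, and that the learner has a simulator and a fixed number $A$ of actions. We give an on-policy algorithm that secures the value of the game in polynomially many plays, against any adaptive opponent whose average error is below roughly $d^{-A}$. We then show that this exponent is exact. An opponent who errs slightly more can keep every learner far below the value for a number of plays exponential in a power of the horizon. If the players move in turn, the threshold becomes $d^{-1}$.

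## 1 Introduction

Reinforcement learning in two-player zero-sum games is well understood when values fit in a table. Minimax-Q [Littman1994] learns the value of the game, and this value can be secured against any opponent after polynomially many steps [Brafman and Tennenholtz2002]. Large problems need function approximation. For that reason Banerjee, Sen and Peng (2004) introduced minimax-SARSA, which evaluates the moves that the opponent actually makes. Their convergence theorem is still tabular, and it requires an opponent who is greedy in the limit. Two questions remain. Does learning from the opponent's actual play scale? And how much greediness does it need?

We study these questions assuming only that the minimax value function is linear in $d$ features. For a single agent with a fixed number of actions, this assumption suffices for planning with polynomially many simulator calls, by the TensorPlan algorithm [Weisz *et al.*2021a]. It does not suffice when there are many actions [Weisz *et al.*2021b, Weisz *et al.*2022] or when linearity is too inexact [Du *et al.*2020].

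The polynomial guarantees we know for games assume more, such as linear dynamics [Xie *et al.*2020] or closure under Bellman backups [Jin *et al.*2022]. They then hold against every opponent. Lower bounds against opponents are known when the benchmark is the best response in hindsight [Liu *et al.*2022a], or when the state is hidden [Liu *et al.*2022b].

Let $H$ be the horizon and $A$ the number of the learner's actions. Let $\eta$ be the expected total error of the opponent per game (Definition 3). For fixed $A$, fixed accuracy and $(\log d)^C\le H\le\sqrt d$, our results read as follows.

| Moves | Polynomially many samples secure the value whenever | More than $\exp(H^{1/3})$ samples can be needed although |
|---|---|---|
| Simultaneous | $\eta\le (dH^2)^{-A}$ | $\eta\le (H^2/d)^{A}$ |
| In turn | $\eta\le (dH^2)^{-1}$ | $\eta\le H^2/d$ |

For $H=d^{o(1)}$ the critical error rate is therefore $d^{-A+o(1)}$ in the first case and $d^{-1+o(1)}$ in the second. With function approximation, the greediness assumption cannot be dropped. A perfect opponent reveals information that the learner cannot efficiently obtain by simulation, and very rare errors are enough to withhold it.

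Section 2 gives the definitions. Section 3 presents the algorithm and its guarantee, and Section 4 constructs the domain for the lower bound. Section 5 treats turn-based games, and Section 6 lists open problems.

## 2 Multiagent learning with linear values

**Definition 1** *A game of horizon $H$ has finite layers of states $S_1,\dots,S_H$, a start state $s_1\in S_1$, and two terminal states, win and loss. In $s\in S_h$ the learner picks $a\in\{1,\dots,A\}$ and the opponent simultaneously picks $o$ from a finite set $O$. The next state is drawn from $P(\cdot|s,a,o)$ and is either terminal or in $S_{h+1}$. The learner's payoff $Z$ is $+1$ for a win and $-1$ for a loss.*

Every function $v$ on states is extended by $v(\text{win})=1$ and $v(\text{loss})=-1$. Its temporal-difference residual is

$$\Delta^v(s,a,o)=\sum_{s'}P(s'|s,a,o)v(s')-v(s).$$

We extend this linearly to mixed actions $y\in PD(O)$, where $PD(O)$ is the set of distributions on $O$. The minimax value function $V^*$ is the unique function for which every matrix game $\Delta^{V^*}(s,\cdot,\cdot)$ has value zero.

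**Definition 2** *A game with features $\phi(s)\in\mathbb R^d$ is linear if $V^*(s)=\langle\phi(s),\theta^*\rangle$ for some $\theta^*$ and all non-terminal $s$.*

The learner knows the states and features, but not $P$ or $\theta^*$. It can call a simulator, which returns a sample from $P(\cdot|s,a,o)$. It plays $K$ games from $s_1$, with payoffs $Z_1,\dots,Z_K$.

At step $t$ the opponent selects a mixed action $y_t$, which may depend on the true game and on everything that happened before that step. It draws $o_t\sim y_t$ independently of the learner's random draws in that step. The learner observes $o_t$ afterwards, but never $y_t$.

**Definition 3** *The opponent's gap at step $t$ and its error rate are*

$$g_t=\max_a\Delta^{V^*}(s_t,a,y_t)\ge0,\qquad \eta=\frac1K\,E\sum_t g_t .$$

The gap is zero exactly when $y_t$ is minimax-optimal. Thus $\eta\to0$ is our counterpart of greedy play in the limit. It refers to the true values, whereas the condition in [Banerjee *et al.*2004] refers to the learner's table.

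## 3 On-policy learning against a nearly greedy opponent

If $y_t$ is optimal, then $\prod_a\Delta^{V^*}(s_t,a,y_t)=0$. This equation has degree $A$ in $\theta^*$, and is the single-agent constraint used by TensorPlan. For a stationary, uniformly near-optimal opponent who could be consulted inside the simulator, TensorPlan would apply directly. Similarly, [Amortila *et al.*2022] consult an expert about the learner's own actions.

Our opponent is adaptive, is accurate only on average, and is seen only in real play, after the learner has moved. We therefore replace $y_t$ by a forecast, built by the minimax method from the theory of calibration [Foster and Vohra1998, Gupta *et al.*2022]. Value functions are selected by penalized optimism, as in [Liu *et al.*2023].

### 3.1 The algorithm

Given $0<\epsilon\le1$, set

$$D=\binom{d+A}{A},\quad \delta=\frac{\epsilon}{15H},\quad \xi=\frac{\delta^{4A}}{4D^3},\quad \Lambda=2D\ln\Big(1+\frac D\xi\Big),\quad \mu=\frac{\Lambda}{\delta^{2A-1}},\quad\lambda=\frac\mu K .$$

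Since $\ln(1+x)\le\sqrt x$, we have $\mu\xi\le\delta$. Also $\xi\le\delta$.

Let $\mathcal V$ be a $\xi$-net, in the maximum norm, of the functions $\langle\phi,\theta\rangle$ bounded by 1. We may take $|\mathcal V|\le(3/\xi)^d$. Let $Y$ be a finite $\xi$-net of $PD(O)$ in the $\ell_1$ norm. Put $I=\mathcal V\cup\{\star\}$ and $T=KH$. A game that ends early is padded to $H$ steps, on which all residuals, gaps and scores are zero.

Each step records a function $\ell_t:\mathcal V\to[-1,1]$. Let $L_k(v)$ be the sum of $\ell_t(v)^2$ over the games before the $k$th. Throughout game $k$ the learner uses

$$v_k\in\arg\max_{v\in\mathcal V}\,[\,v(s_1)-\lambda L_k(v)\,]. \tag{1}$$

At step $t$ of that game it does the following.

1. **Estimate.** Call the simulator $M=\lceil A|O|/\xi^2\rceil$ times for each joint action at $s_t$. This gives empirical residuals $\hat\Delta_t^v(a,o)\in[-2,2]$ for all $v\in\mathcal V$. Let $a_t^v(y)$ maximize $\hat\Delta_t^v(\cdot,y)$.

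2. **Forecast.** Define the scores
$$U_t^v(y,o)=\hat\Delta_t^v(a_t^v(y),y)-\hat\Delta_t^v(a_t^v(y),o),\qquad U_t^\star=U_t^{v_k}.$$
Let $\pi_t(i)$ be proportional to $\exp\big(\sqrt{\ln|I|/(8T)}\sum_{t'<t}U_{t'}^i(\hat y_{t'},o_{t'})\big)$ for $i\in I$. Draw $\hat y_t\in Y$ from a distribution under which
$$E\sum_i\pi_t(i)U_t^i(\hat y_t,o)\le2\xi\quad\text{for every }o. \tag{2}$$

3. **Act.** Play $a_t=a_t^{v_k}(\hat y_t)$, and record $\ell_t(v)=\prod_{a=1}^A\big(\hat\Delta_t^v(a,\hat y_t)/2\big)$.

A distribution satisfying (2) exists by the minimax theorem. Indeed, against any distribution of $o$, the nearest point of $Y$ gives every score an expectation of at most $2\xi$.

### 3.2 The guarantee

We use three standard facts.

**Lemma 1**

1. *[Cesa-Bianchi and Lugosi2006, Theorem 2.2] For any scores $U_t^i\in[-4,4]$, the weights above satisfy $\max_i\sum_tU_t^i\le\sum_t\sum_i\pi_t(i)U_t^i+6\sqrt{T\ln|I|}$.*
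2. *[Awerbuch and Kleinberg2008] A linear space of real functions on a finite set, of dimension at most $D$, admits at most $D$ points $v^j$ and coefficients $\psi_j(v)\in[-1,1]$ such that $f(v)=\sum_j\psi_j(v)f(v^j)$ for all its members $f$ and all points $v$.*
3. *[Abbasi-Yadkori et al.2011, Lemma 11] If $\Sigma_1$ is positive definite and $\Sigma_{k+1}=\Sigma_k+x_kx_k^T$, then $\sum_{k\le K}\min(1,x_k^T\Sigma_k^{-1}x_k)\le2\ln(\det\Sigma_{K+1}/\det\Sigma_1)$.*

**Theorem 1** *Let $K\ge36\,d\,\xi^{-2}\ln(4/\xi)$. In every linear game and against every opponent, the algorithm satisfies*

$$\frac1K\sum_{k=1}^KE\,Z_k\ \ge\ V^*(s_1)-\epsilon-\frac\mu2\,\eta .$$

*For fixed $A$, the required numbers of games and simulator calls are polynomial in $d,H,|O|,1/\epsilon$, and $\mu=O\big(d^A(H/\epsilon)^{2A-1}\log(2dH/\epsilon)\big)$.*

**Proof:** Write $U_t^i$ for $U_t^i(\hat y_t,o_t)$. Given the past and the step's samples, $\hat y_t$ is independent of $o_t$. Since $|I|\le(4/\xi)^d$, inequality (2) and Lemma 1(1) give

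$$E\sum_tU_t^i\le3\xi T\qquad\text{for every }i\in I. \tag{3}$$

If $v\in\mathcal V$ is determined before step $t$, each of its empirical residuals is unbiased with variance at most $1/M$. Hence

$$E\max_{a,o}|\hat\Delta_t^v(a,o)-\Delta^v(s_t,a,o)|\le\sqrt{A|O|/M}\le\xi. \tag{4}$$

*The true value function has a small penalty.* Fix $v^\circ\in\mathcal V$ within $\xi$ of $V^*$. Put

$$e_t=\max_{a,o}|\hat\Delta_t^{v^\circ}(a,o)-\Delta^{V^*}(s_t,a,o)|,\qquad a_t^\circ=a_t^{v^\circ}(\hat y_t),\qquad B_t=\hat\Delta_t^{v^\circ}(a_t^\circ,\hat y_t).$$

By (4), $Ee_t\le3\xi$. Since $\max_a\Delta^{V^*}(s_t,a,y)\ge0$ for every $y$, we have $B_t\ge-e_t$. Therefore

$$|B_t|\le B_t+2e_t\le U_t^{v^\circ}+\Delta^{V^*}(s_t,a_t^\circ,o_t)+3e_t .$$

Given the past, $a_t^\circ$ is independent of $o_t$, so the middle term has expectation at most $Eg_t$. One factor of $\ell_t(v^\circ)$ is $B_t/2$, so $\ell_t(v^\circ)^2\le|B_t|/2$. Using (3),

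$$E\,L_{K+1}(v^\circ)\le6\xi T+K\eta/2. \tag{5}$$

Comparing $v_k$ with $v^\circ$ in (1) now gives

$$\sum_kE[V^*(s_1)-v_k(s_1)]\le K\xi+6\mu\xi T+\frac{\mu K\eta}2-\lambda\sum_kE\,L_k(v_k). \tag{6}$$

*Small products imply a good payoff.* By telescoping, $E[Z_k-v_k(s_1)]$ is the expected sum of $\Delta^{v_k}(s_t,a_t,o_t)$ over game $k$. Moreover,

$$\hat\Delta_t^{v_k}(a_t,o_t)+U_t^\star=\max_a\hat\Delta_t^{v_k}(a,\hat y_t)\ge-\min_a|\hat\Delta_t^{v_k}(a,\hat y_t)|\ge-2|\ell_t(v_k)|^{1/A}.$$

Write $\ell_{k,h}$ for the record at step $h$ of game $k$. By (3) and (4),

$$\sum_kE[v_k(s_1)-Z_k]\le4\xi T+E\sum_{k,h}2|\ell_{k,h}(v_k)|^{1/A}. \tag{7}$$

*Past products control the current ones.* Each $\ell_{k,h}$ is a polynomial of degree at most $A$ in the parameter $\theta$ of $v$. By Lemma 1(2), $\ell_{k,h}(v)=\langle x_{k,h},\psi(v)\rangle$ with both vectors in $[-1,1]^D$. Let

$$\Sigma_{k,h}=\frac{K\xi}{D}\,\mathrm{Id}+\sum_{j<k}x_{j,h}x_{j,h}^T,\qquad W_{k,h}=\min(1,x_{k,h}^T\Sigma_{k,h}^{-1}x_{k,h}),$$

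and let $R_{k,h}=K\xi+\sum_{j<k}\ell_{j,h}(v_k)^2$. The Cauchy–Schwarz inequality, together with $|\ell_{k,h}|\le1\le K\xi$, gives $\ell_{k,h}(v_k)^2\le W_{k,h}R_{k,h}$. The mean eigenvalue of $\Sigma_{K+1,h}$ is at most $K\xi/D+K$, so Lemma 1(3) gives $\sum_kW_{k,h}\le\Lambda$.

Apply the arithmetic-geometric mean inequality to $\lambda R_{k,h}$, $W_{k,h}/(\lambda\delta^{2A-2})$ and $2A-2$ copies of $\delta$. It yields

$$2|\ell_{k,h}(v_k)|^{1/A}\le\lambda R_{k,h}+\frac{W_{k,h}}{\lambda\delta^{2A-2}}+2\delta .$$

Summing, and using $\mu\xi\le\delta$ and the definition of $\mu$,

$$\sum_{k,h}2|\ell_{k,h}(v_k)|^{1/A}\le\lambda\sum_kL_k(v_k)+4\delta T. \tag{8}$$

When we add (6) and (7) and apply (8), the penalties $L_k(v_k)$ cancel. What remains is $\sum_kE[V^*(s_1)-Z_k]\le15\delta T+\mu K\eta/2$. [Q.E.D.]

The algorithm does not need to know $\eta$, and it simulates only at states reached in real play. If it is restarted every $K$ games and the opponent's error rate tends to zero, its long-run average expected payoff is at least $V^*(s_1)-\epsilon$.

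## 4 A competitive domain in which rare errors prevent learning

We now show that the factor $d^A$ in $\mu$ is unavoidable.

**Theorem 2** *For every $A\ge2$ there is a constant $C$ such that the following holds for all large $d$ and all $H$ with $(\log d)^C\le H\le\sqrt d$. There is a family of linear games with common states and $d$ common features, horizon $H$, $|O|=2$ and $V^*(s_1)=1/2$. Let the opponent always play its first action. Then for every learner whose number of simulator calls plus $KH$ is at most $\exp(H^{1/3})$, some game in the family has*

$$\eta\le\Big(\frac{H^2}{d}\Big)^A\qquad\text{and}\qquad\frac1K\sum_kE\,Z_k\le\frac1{10}.$$

The learner may know the whole family and may simulate at any state.

In this domain the learner repeatedly guesses a hidden word, and the dependence of the value on that word shrinks in each round. The shrinking occasionally raises the value. We account for each such rise as an error of the opponent, who could have preserved the value by making an *appeal*. Appeals are built so that simulating them reveals almost nothing.

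Shrinking the informative part of the value, and ending the game on a rare event, are ideas from [Weisz *et al.*2021b, Weisz *et al.*2022]. The claims and challenges in an appeal follow refereed games [Feige and Kilian1997, Irving *et al.*2018].

### 4.1 The hidden word

Let $r\ge1$, let $n\ge64A(r+2)$ be a power of two, and let $m\ge n^2$. Let $\mathbb F$ be the field with $n$ elements. A *letter* is a polynomial over $\mathbb F$ of degree less than $A$. The hidden word $w=(w_1,\dots,w_m)$ consists of independent uniform letters. For $u\in\mathbb F$ define the *symbol*

$$\sigma_u=(w_1(u),\dots,w_r(u)),$$

which has $q=n^r$ possible values. We need three facts.

- **(F1)** Symbols at $A$ distinct points are independent and uniform, by interpolation.
- **(F2)** Let $\rho(x,x')$ be the fraction of points of $\mathbb F$ at which two letters agree. If $x\ne x'$, then $\rho(x,x')\le1/2$.
- **(F3)** For a fixed word $\hat w$, let $p=\frac1m\sum_j\mathbf 1[w_j=\hat w_j]$. Its mean is $n^{-A}\le1/(4n)$, so Hoeffding's inequality gives $\Pr(p>1/n)\le e^{-m/n^2}$.

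Let $\mathcal F$ be the linear span of all functions of $w$ that are determined by one symbol and three letters. Then

$$\dim\mathcal F\le q\,m^3n^{3A+1}. \tag{9}$$

### 4.2 The game tree

The states are the nodes of a tree that does not depend on $w$. Each node carries a *label* $f\in\mathcal F$, whose value at $w$ will be the minimax value of the node.

When the learner "chooses $x\in X$", leading to label $f_x$, the choice is made along a balanced binary tree. The node at which a subset $X'$ remains has label $\max_{x\in X'}f_x$. Actions $3,\dots,A$ duplicate action 2 there, and the opponent's action is ignored. Choices of the opponent are treated in the same way, with minima. At chance nodes both actions are ignored.

**Main rounds.** A main round starts from a label $b+\frac\omega n\sum_{u\in\mathbb F}h_u$. Here $b$ is a constant, $\omega>0$ is the *weight*, and the $h_u$ are $\{0,1\}$-valued functions of one common letter $w_l$. At the root, $b=0$, $\omega=1/2$ and $h_u\equiv1$.

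*Stage 1.* For each $u$ in turn, the learner chooses $c_u\in\mathbb F^r$, and $h_u$ is replaced by $z_u=h_u\mathbf 1[\sigma_u=c_u]$.

*Stage 2.* The learner chooses letters $\hat w_1,\dots,\hat w_m$. After $j$ choices the label is

$$b+\frac\omega n\sum_uz_u\cdot\frac{m-j+\sum_{i\le j}\mathbf 1[w_i=\hat w_i]}{m}.$$

The stage ends with $b+\frac\omega n\sum_uz_up$, where $p$ is as in (F3). All points $u$ are now declared *live*.

*Stage 3.* While at least $A$ points are live, the first $A$ of them, $u_1,\dots,u_A$, undergo a *test*. The learner picks $a$, and the opponent simultaneously picks *continue* (its first action) or *appeal*. After an appeal the label is unchanged, and play proceeds as described below. Otherwise $u_a$ ceases to be live and $\frac\omega n\Gamma_a$ is added to the label, where

$$\Gamma_a=-z_{u_a}p\quad(a<A),\qquad \Gamma_A=-z_{u_A}p+\frac{z_{u_1}+\dots+z_{u_A}-(A-1)}{n}. \tag{10}$$

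Call the functions $z_u$ and $z_u\mathbf 1[w_j=\hat w_j]$ *terms*. A term is a product of at most $r+2$ indicators, each depending on one letter. Every subproduct is determined by $\sigma_u$, $w_l$ and $w_j$.

Every label in Stage 3 has the form $b'+\sum_i\omega_i\tau_i$, with terms $\tau_i$ and weights $\omega_i>0$. Each of the at most $n$ tests removes weight $\omega/n$, adds weight at most $A\omega/n^2$, and lowers the constant by at most $A\omega/n^2$. So throughout the stage $b-A\omega/n\le b'\le b$, and the total weight $\omega'=\sum_i\omega_i$ is at most $\omega$. At its end, $0<\omega'\le2A\omega/n$.

To *draw a term* means that chance selects $i$ with probability $\omega_i/\omega'$, and the label becomes $b'+\omega'\tau_i$.

*Stage 4.* A term $\tau$ is drawn. Let $J$ index the letters in its factors, so $1\le|J|\le r+2$. For each $i\in J$ in turn, the learner chooses a letter $x_i$. Then $x_i$ is substituted for $w_i$ in $\tau$, and $2\omega'(1-\rho(w_i,x_i))$ is subtracted from the label. Finally chance selects $i\in J$ uniformly, and the label becomes

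$$b''+\omega''\rho(w_i,x_i),\qquad\omega''=2|J|\omega',\quad b''=b'+\omega'\tau(x)-\omega''.$$

This starts a new main round, with $h_u=\mathbf 1[w_i(u)=x_i(u)]$. By the choice of $n$,

$$\omega''\le\omega/16,\qquad|b''-b|\le\omega/8. \tag{11}$$

**Appeals.** After an appeal a term is drawn, and the opponent chooses one of its factors $h$. The label becomes $b'+\omega'h$, and *appeal rounds* follow.

An appeal round starts from a label $b+\omega h$, where $h$ is a $\{0,1\}$-valued function of one letter $w_l$. The learner chooses a word $\hat w$ as in Stage 2, which gives the label $b+\omega hp$. The letters are then examined one at a time, beginning with $w_l$. Before $w_j$ is examined, the label is $b'+\omega R$, where

$$R=\frac hm\sum_{i\text{ unexamined}}\mathbf 1[w_i=\hat w_i],\qquad0\le R\le p.$$

The learner chooses a letter $x$, and the label becomes $b'+\omega R\,\mathbf 1[w_j=x]$. The opponent then makes one of two *replies*.

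- *Accept.* The label becomes $b'+\omega R|_{w_j=x}$. The $j$th summand is now constant and is absorbed into $b'$. From the first acceptance on, $h$ is a constant in $\{0,1\}$.
- *Challenge.* The label becomes $b'+\frac\omega n\mathbf 1[w_j=x]$, and a new appeal round starts.

**Leaves.** If all $m$ letters of an appeal round are accepted, we reach a leaf with a constant label, called its *base*. We also stop once $m$ rounds of either kind have been completed. The node at which the next round would start is then a leaf, and its base is its constant $b$. Each completed round divides the weight by at least 16, so the label of every leaf is within $2^{-m}$ of its base. The depth of the tree is $O(m^2\log n)$ for fixed $A$.

**The games.** A test or reply node is *exposed* for $w$ if $p(w)>1/n$, where $p$ belongs to the current round. In the game $\mathcal G_w$, play ends at leaves and at exposed nodes, whatever the actions, with a win of probability $(1+f(w))/2$. Elsewhere it follows the tree. We also use a reference game $\mathcal G_0$, in which no node is exposed and each leaf uses its base in place of $f(w)$.

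### 4.3 Analysis

**Lemma 2** *All labels belong to $\mathcal F$ and take values in $[-1,1]$. In $\mathcal G_w$, a node with label $f$ has minimax value $f(w)$. At a test, the gap of* continue *is at most $(\omega/n^2)\prod_az_{u_a}(w)$.*

**Proof:** Labels inside the binary trees of Stages 1 and 2, and of the learner's choices in an appeal round, are obtained by replacing an indicator of equality by an indicator of membership in $X'$. The opponent's choice of a factor produces subproducts of a term. In Stage 4, the part of the label that varies with $x_i$ is determined by $\sigma_u,w_l,w_j,w_i$, and so is its maximum over any set of choices. Thus all labels lie in $\mathcal F$.

By (11), the weights of the main rounds along any path sum to at most $8/15$, and their constants satisfy

$$|b|\le1/15. \tag{12}$$

The labels in an appeal round lie in $[b,b+\omega]$ for that round's $b$ and $\omega$, and the next appeal round has weight $\omega/n$. Hence the labels of a main round, and of all appeals from it, lie in $[b-\omega/8,\,b+3\omega/2]\subset[-1,1]$.

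For the values we use backward induction. The claim is immediate at leaves, exposed nodes and chance nodes. For a choice, we must check that the label before it is the maximum (for the opponent, the minimum) of the labels after it.

Each choice of the learner is a guess of a symbol or a letter. The correct guess leaves the label unchanged, and a wrong one cannot raise it. In Stage 4 this holds because substitution gains at most $\omega'$, while by (F2) at least $\omega'$ is subtracted.

The opponent's choice of a factor is correctly labelled because a product of indicators is their minimum. At an unexposed reply we have $R\le p\le1/n$ and $R|_{w_j=x}\ge0$, so

$$\min\Big(R|_{w_j=x},\ \tfrac1n\mathbf 1[w_j=x]\Big)=R\,\mathbf 1[w_j=x].$$

It remains to consider an unexposed test. Note that $\Gamma_a\le0$ for $a<A$.

**Case 1:** $z_{u_a}=0$ for some $a<A$. Then $\Gamma_a=0$ and $\Gamma_A\le0$.

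**Case 2:** $z_{u_a}=1$ for all $a<A$, and $z_{u_A}=0$. Then $\Gamma_A=0$.

**Case 3:** $z_{u_a}=1$ for all $a$. Then $\Gamma_A=1/n-p\in[0,1/n]$.

In every case $0\le\max_a\Gamma_a\le\frac1n\prod_az_{u_a}$. A maximizing action guarantees the learner $f(w)$, and an appeal holds it to $f(w)$. So the value is $f(w)$, and the gap of *continue* is $\frac\omega n\max_a\Gamma_a$. At an exposed test the gap is zero. [Q.E.D.]

**Proof of Theorem 2:** Let $n$ be the least power of two that is at least $64A(\log_2d+2)$. Let $m=\lfloor H^{0.45}\rfloor$, and let $r$ be the largest integer with $n^{r+3A+1}m^3\le d$. Then $r\le\log_2d$ and $n=O(\log d)$. For large $C$ and $d$, the tree has depth less than $H$, and

$$q>\frac{d}{m^3n^{3A+2}}\ge\frac{200\,d}{H^2}\ge200,\qquad \frac m{n^2}\ge H^{0.4}. \tag{13}$$

In particular $r\ge1$ and $m\ge n^2$.

As features of a node, take the coordinates of its label in a fixed basis of $\mathcal F$. By (9) there are at most $d$ of them. By Lemma 2 every $\mathcal G_w$ is linear, with $\theta^*$ the vector of basis functions evaluated at $w$. Its value is $1/2$.

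*The learner cannot distinguish $\mathcal G_w$ from $\mathcal G_0$.* Fix a state and a joint action. By (F3), the total variation distance between the two transition laws, averaged over $w$, is at most $e^{-m/n^2}+2^{-m}$.

Couple the learner's runs on the two games one transition at a time, real or simulated, and let $\beta_w$ be the probability that they ever differ. It is at most the expected sum of these distances along the run on $\mathcal G_0$. The law of that run does not depend on $w$. So by (13), for large $C$ and $d$,

$$E_w\beta_w\le2\exp(H^{1/3}-H^{0.4})\le d^{-A}\le q^{-A}. \tag{14}$$

*The opponent rarely errs.* It never appeals, so in real play its action matters only at tests. A main round has at most $n$ tests. By Lemma 2, the gaps in one game therefore sum to at most 1.

By (F1), the product $\prod_az_{u_a}$ at a fixed test has mean at most $q^{-A}$. Along a fixed path of the tree, the total gap thus has mean at most $q^{-A}$ over $w$. Let $\eta_w^0$ be the expected total gap per game, computed in $\mathcal G_w$ along the paths of the run on $\mathcal G_0$. Then $E_w\eta_w^0\le q^{-A}$.

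*Choice of the game.* Some $w$ has $\eta_w^0+\beta_w\le2q^{-A}$. In $\mathcal G_w$,

$$\eta\le\eta_w^0+\beta_w\le(H^2/d)^A .$$

By (12), each real game in $\mathcal G_0$ has expected payoff at most $1/15$. In $\mathcal G_w$ it is therefore at most $1/15+2\beta_w\le1/10$. [Q.E.D.]

Against a perfect opponent these same games are learned in polynomially many plays, by Theorem 1. Such an opponent appeals on the rare occasions when continuing would be a mistake, and those appeals carry the information that the simulator does not.

## 5 Turn-based domains

A game is *turn-based* if each state is publicly assigned to one player, and the transition depends only on that player's action. The tests above are the only simultaneous moves in our domain. Without simultaneous moves, the exponent changes.

**Theorem 3** *Consider turn-based linear games, with $A\ge2$ fixed.*

1. *With the same numbers of games and simulator calls as in Theorem 1, a learner can obtain average expected payoff at least $V^*(s_1)-2\epsilon-\mu_1\eta/2$, where $\mu_1=O\big((dH/\epsilon)\log(2dH/\epsilon)\big)$.*
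2. *Theorem 2 holds with $(H^2/d)^A$ replaced by $H^2/d$.*

**Proof:** For the first part, we modify the algorithm at the opponent's states. There we use the same samples for all $a$, and record the single factor $\ell_t(v)=\hat\Delta_t^v(1,\hat y_t)/2$. In (1) these records receive weight $\mu_1/K$ in place of $\lambda$, where

$$\mu_1=\frac{2(d+1)}\delta\ln\Big(1+\frac{d+1}\xi\Big)\le\mu .$$

At the learner's states, $\max_a\Delta^{V^*}(s_t,a,y)=0$ for all $y$, so $|B_t|\le e_t$. Their squared records at $v^\circ$ have expected sum at most $3\xi T/2$. The records at the opponent's states still obey (5). So the positive terms on the right of (6) total at most $8.5\,\delta T+\mu_1K\eta/2$.

Inequality (7) holds with exponent 1 in place of $1/A$ at the opponent's states. We apply the proof of (8) to the two kinds of record separately, using degree 1, dimension $d+1$ and weight $\mu_1/K$ for the new kind. The penalties cancel as before, and each application contributes $4\delta T$. The total is at most $20.5\,\delta T+\mu_1K\eta/2$, which proves the first part.

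For the second part, keep the parameters of Section 4 and start from the label $1/2$. The learner chooses $c\in\mathbb F^r$, which gives $z/2$ with $z=\mathbf 1[\sigma_0=c]$.

A main round now starts from a label $\omega z$. The learner chooses $\hat w$ as in Stage 2, which gives $\omega zp$. The opponent alone then moves, at a node that is exposed when $p>1/n$. It either continues, starting a new main round with label $(\omega/n)z$, or appeals as before. The rules for leaves are unchanged, and all constants $b$ of main rounds are zero.

If $p\le1/n$, then $\min(\omega z/n,\omega zp)=\omega zp$. So the labels are again the minimax values, and they lie in $\mathcal F$ and in $[0,3/4]$. An opponent who always continues has total gap at most $z$ per game, which has mean $1/q$ along a fixed path. Against it, the expected payoff in $\mathcal G_0$ is zero. The coupling (14) gives a word $w$ with $\eta\le2/q\le H^2/d$ and average expected payoff at most $4/q\le1/10$. [Q.E.D.]

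## 6 Conclusion and future work

On-policy learning in competitive domains can be done with a number of samples that does not depend on the number of states, assuming only a linear minimax value function. It needs a nearly greedy opponent, and so does every other method. The tolerable error rate is $d^{-A}$ with simultaneous moves and $d^{-1}$ with alternating moves, up to logarithms and powers of the horizon.

Our guarantee concerns samples only. The algorithm searches a net of exponential size and uses a simulator at the states it visits, so it is not an incremental rule like minimax-SARSA. We have not determined the exact powers of $H$. It also remains open what the threshold is when the opponent's gap is bounded at every state, rather than on average along the play.

## References

[Abbasi-Yadkori *et al.*2011] Y. Abbasi-Yadkori, D. Pál, and Cs. Szepesvári. Improved algorithms for linear stochastic bandits. In *NIPS*, 2011.

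[Amortila *et al.*2022] P. Amortila, N. Jiang, D. Madeka, and D. P. Foster. A few expert queries suffices for sample-efficient RL with resets and linear value approximation. In *NeurIPS*, 2022.

[Awerbuch and Kleinberg2008] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

[Banerjee *et al.*2004] B. Banerjee, S. Sen, and J. Peng. On-policy concurrent reinforcement learning. *Journal of Experimental and Theoretical Artificial Intelligence*, 16, 2004.

[Brafman and Tennenholtz2002] R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3, 2002.

[Cesa-Bianchi and Lugosi2006] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[Du *et al.*2020] S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In *ICLR*, 2020.

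[Feige and Kilian1997] U. Feige and J. Kilian. Making games short. In *STOC*, 1997.

[Foster and Vohra1998] D. P. Foster and R. Vohra. Asymptotic calibration. *Biometrika*, 85, 1998.

[Gupta *et al.*2022] V. Gupta, C. Jung, G. Noarov, M. Pai, and A. Roth. Online multivalid learning: Means, moments, and prediction intervals. In *ITCS*, 2022.

[Irving *et al.*2018] G. Irving, P. Christiano, and D. Amodei. AI safety via debate. arXiv:1805.00899, 2018.

[Jin *et al.*2022] C. Jin, Q. Liu, and T. Yu. The power of exploiter: Provable multi-agent RL in large state spaces. In *ICML*, 2022.

[Littman1994] M. L. Littman. Markov games as a framework for multi-agent reinforcement learning. In *ICML*, 1994.

[Liu *et al.*2022a] Q. Liu, Y. Wang, and C. Jin. Learning Markov games with adversarial opponents: Efficient algorithms and fundamental limits. In *ICML*, 2022.

[Liu *et al.*2022b] Q. Liu, Cs. Szepesvári, and C. Jin. Sample-efficient reinforcement learning of partially observable Markov games. In *NeurIPS*, 2022.

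[Liu *et al.*2023] Z. Liu, M. Lu, W. Xiong, H. Zhong, H. Hu, S. Zhang, S. Zheng, Z. Yang, and Z. Wang. Maximize to explore: One objective function fusing estimation, planning, and exploration. In *NeurIPS*, 2023.

[Weisz *et al.*2021a] G. Weisz, P. Amortila, B. Janzer, Y. Abbasi-Yadkori, N. Jiang, and Cs. Szepesvári. On query-efficient planning in MDPs under linear realizability of the optimal state-value function. In *COLT*, 2021.

[Weisz *et al.*2021b] G. Weisz, P. Amortila, and Cs. Szepesvári. Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. In *ALT*, 2021.

[Weisz *et al.*2022] G. Weisz, Cs. Szepesvári, and A. György. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. In *ALT*, 2022.

[Xie *et al.*2020] Q. Xie, Y. Chen, Z. Wang, and Z. Yang. Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. In *COLT*, 2020.
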